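\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\kl}{D_{KL}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\loss}{loss}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}

\title{Learning Gaussian Mixtures Without Separation by Overspecified $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Gaussian Mixtures by Overspecified $k$-Means}
\institute{}
\maketitle

\begin{abstract}
The $k$-means method is inconsistent for Gaussian mixtures whose components overlap. We show that overspecification removes this inconsistency in high dimension. Let the true means be bounded and span a low-dimensional subspace of $\R^d$, and let the number $k$ of centroids grow, with $d\gtrsim\log^4k$. Then every low-dimensional projection of the optimal centroids defines a Gaussian mixture within Kullback--Leibler (KL) distance $O(1/\log k)$ of the same projection of the data distribution. No separation is needed, and the method uses neither the noise level nor the number of components. The reason is that the noise coordinates add Gumbel perturbations to the distances, which turns hard assignment into sampling from the E-step. More generally, we prove that overspecified $k$-means solves the nonparametric maximum likelihood problem. We also prove that greedy insertion and single-swap local search reach the optimal cost up to an additive $o(1)$, and that Lloyd's algorithm started from regular simplices follows the EM iteration. The consistency results hold with polynomially many samples.
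\end{abstract}

\section{Introduction and Main Results}\label{sec:intro}

Suppose that $X_1,\dots,X_n$ are independent copies of
\begin{equation}
X=\Theta+Z,\qquad Z\sim\mathcal N_d(0,I)\ \text{ independent of }\Theta.\label{eq:model}
\end{equation}
If $\Theta$ takes the values $\theta_1,\dots,\theta_K$ with probabilities $\pi_1,\dots,\pi_K$, this is a $K$-component Gaussian mixture. The task is to recover the law of $\Theta$. One standard tool is the EM algorithm \cite{dlr}. The other is $k$-means \cite{lloyd}, which looks for a \emph{codebook} $\mu=(\mu_1,\dots,\mu_k)$ of small cost. The empirical and population costs are
\[
D_n(\mu):=\frac1{2n}\sum_{i=1}^n\min_j\|X_i-\mu_j\|^2,\qquad D(\mu):=\frac12\E\min_j\|X-\mu_j\|^2 .
\]
We write $D_k^*$ for the infimum of $D$ over codebooks of size $k$, and $\delta(\mu):=D(\mu)-D_k^*$ for the excess cost. The case $k>K$ is called \emph{overspecified}.

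For $k=K$, hard assignment truncates overlapping components and pushes the centroids apart. The resulting bias does not vanish as $n\to\infty$ \cite{bryant,mvw,serov}. For this reason $k$-means is mostly used to initialize EM.

Assylbekov, Legg and Pak \cite{alp} examined this initialization for pure noise, $\Theta=0$. They observed that a regular simplex is a fixed point of Lloyd's algorithm, and then analyzed how fast EM shrinks such a simplex to the true mean. When a signal is present, overspecification is known to help likelihood methods, but the global guarantees for gradient EM require well-separated means \cite{zhou,zhang}. This leads to the following question.
\begin{center}
\emph{What does overspecified $k$-means compute when the data contain a signal?\\ Can it learn a mixture whose components overlap?}
\end{center}
We show that it can, with no EM step at all.

\begin{theorem}\label{thm:mixture}
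In model \eqref{eq:model}, let $\Theta$ take values in a $q$-dimensional subspace, with $\|\Theta\|\le R$. There are $c$ and $k_0$, depending only on $q$ and $R$, such that the following holds for $k\ge k_0$ and $d\ge 2q+\log^4k$. For every codebook $\mu$ of size $k$ with $\delta(\mu)\le1$, and every orthogonal projection $P$ of rank at most $q$,
\begin{equation}
\kl\Big[\mathrm{law}(PX)\ \Big\|\ \frac1k\sum_{j=1}^k\mathcal N(P\mu_j,I)\Big]\le\delta(\mu)+\frac{c}{\log k},\label{eq:main}
\end{equation}
where both distributions live on the range of $P$.
\end{theorem}

If $P$ projects onto the span of the true means, which principal component analysis identifies, the left side of \eqref{eq:main} equals the KL distance between the two mixtures in $\R^d$. By Pinsker's inequality and characteristic functions, the empirical law of the $P\mu_j$ then converges weakly to the law of $\Theta$ as $k\to\infty$ and $\delta(\mu)\to0$. In a finite mixture, a fraction $\pi_g+o(1)$ of the projected centroids gathers at $\theta_g$, however close the means are. Since $k$-means commutes with scaling, it does not need to know the noise level.

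The order of the two operations matters: one clusters first and projects afterwards. In a fixed dimension, the empirical law of the optimal centroids converges as $k\to\infty$ to a normalized power of the data density \cite{graf}, and no deconvolution takes place.

The mechanism comes from the simplex of \cite{alp}. In the noise coordinates, good codebooks resemble a simplex of radius about $\sqrt{2\log k}$. At this radius, the best noise contribution within a group of $\pi k$ centroids is approximately $\log\pi$ plus a standard Gumbel variable, up to a common shift. Maximizing over Gumbel-perturbed scores is the same as sampling from their softmax. Seen from the signal coordinates, the nearest centroid is therefore a draw from the E-step, with the correct variance.

This does not require a well-specified model. We work under the following assumption.
\begin{quote}
\textbf{(A)} $X=(S,W)\in\R^m\times\R^N$, where $W\sim\mathcal N_N(0,I)$ is independent of $S$, $\E e^{\alpha\|S\|^2}\le2$ for some $\alpha>0$, and $N\ge\log^4k$.
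\end{quote}
For a probability measure $G$ on $\R^m$, put
\[
H_G(s):=-\log\int e^{-\|s-a\|^2/2}\,G(da),\quad \cH(G):=\E H_G(S),\quad \cH^*:=\inf_G\cH(G).
\]
Up to a constant, $\cH(G)$ is the population negative log-likelihood of the mixture $G*\mathcal N_m(0,I)$. Minimizing it is the nonparametric maximum likelihood problem. Define $u_k$ by $\Pr[\mathcal N(0,1)>u_k]=1/k$, and let $\gamma$ be Euler's constant.

\begin{theorem}\label{thm:npmle}
Assume (A). There are $c$ and $k_0$, depending only on $\alpha$, such that for $k\ge k_0$
\begin{equation}
\Big|D_k^*-\Big(\frac{N-u_k^2}{2}-\gamma+\cH^*\Big)\Big|\le\frac c{\log k}.\label{eq:cost}
\end{equation}
Let $\mu_j=(a_j,b_j)$, $j\in[k]$, be a codebook with $\delta(\mu)\le1$. Let $G_\mu$ be the empirical law of $a_1,\dots,a_k$, and let $J$ be the index of a centroid nearest to $X$. Then
\begin{gather}
\cH(G_\mu)-\cH^*\le\delta(\mu)+\frac c{\log k},\label{eq:lik}\\
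\E\sum_{j=1}^k\bigg|\Pr[J=j\mid S]-\frac{e^{-\|S-a_j\|^2/2}}{\sum_i e^{-\|S-a_i\|^2/2}}\bigg|\le\sqrt{2\delta(\mu)+\frac c{\log k}}.\label{eq:soft}
\end{gather}
\end{theorem}

In model \eqref{eq:model} we have $\cH^*=m/2+I(\Theta;X)$. So \eqref{eq:cost} says that the signal raises the optimal cost by its mutual information with the data, up to $O(1/\log k)$.

These theorems need a vanishing additive error in a cost of order $d$. Constant-factor guarantees for $k$-means do not provide this, since a single centroid is already optimal up to a factor $1+o(1)$. We show that two classical heuristics do provide it.

Call $\mu$ \emph{$\eta$-swap-stable} if replacing one centroid by any point of $\R^d$ lowers $D$ by at most $\eta/k$. Call $\mu$ \emph{greedy} if there are codebooks $\mu^{(i)}$ of size $i$, with $\mu^{(0)}$ empty and $\mu^{(k)}=\mu$, such that
\begin{equation}
D(\mu^{(i)})\le\inf_{x}D(\mu^{(i-1)}\cup\{x\})+i^{-2},\qquad i\in[k].\label{eq:greedy}
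\end{equation}
This allows any number of Lloyd steps after each insertion.

\begin{theorem}\label{thm:local}
Assume (A), and let $k\ge k_0(\alpha)$. Every greedy codebook has $\delta(\mu)\le(\log k)^{-1/5}$. For $0\le\eta\le1/10$, every $\eta$-swap-stable codebook has $\delta(\mu)\le(\log k)^{-1/5}+3\sqrt\eta$.
\end{theorem}

The results carry over to samples. In the next theorem, all codebooks are taken in the convex hull of the data.

\begin{theorem}\label{thm:sample}
In the setting of Theorem~\ref{thm:mixture}, let $\beta\in(0,1/2)$ and
\[
e_n:=c\,\big(d+\log(n/\beta)\big)\sqrt{\frac{kd\log k+\log(1/\beta)}{n}} .
\]
With probability at least $1-\beta$, the left side of \eqref{eq:main} is bounded, for all $P$ at once,
\begin{enumerate}
\item[(a)] by $e_n+c/\log k$ for every minimizer of $D_n$, provided $e_n\le1$;
\item[(b)] by $2(\log k)^{-1/5}$ for every codebook that is $0$-swap-stable for $D_n$, or greedy for $D_n$ with no slack term in \eqref{eq:greedy}, provided $e_n\le k^{-2}$.
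\end{enumerate}
\end{theorem}

In summary, the paper contributes the following.
\begin{itemize}
\item Overspecified $k$-means is consistent for Gaussian mixtures \emph{without separation}. It computes the nonparametric maximum likelihood fit, and its hard labels are posterior samples.
\item Swap-local optima and greedy solutions of this nonconvex problem are \emph{globally optimal} up to an additive $o(1)$.
\item Started from regular simplices, Lloyd's algorithm \emph{follows EM} and inherits its local exponential convergence (Proposition~\ref{prop:lloyd}).
\end{itemize}
The rates are logarithmic in $k$ and the threshold $k_0$ is large. We do not claim that the rates or the sample sizes are optimal. Theorem~\ref{thm:local} describes the output of the two heuristics, and does not bound the time needed to find a best insertion or swap.

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. For $x>0$, the Mills ratio $\bar\Phi(x)/\phi(x)$ is decreasing and lies between $x/(1+x^2)$ and $1/x$. We abbreviate
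\[
L:=\log k,\qquad u:=u_k,\qquad T:=u^2/2=L-\tfrac12\log L+O(1),\qquad B:=(\log L)^2 .
\]
Under (A), the constants $c,c_1,\dots$ depend only on $\alpha$ and may change between occurrences, and $k$ is always large in terms of $\alpha$. A quantity is \emph{negligible}, written $\negl$, if it is $O(L^{-p})$ for every $p$. An example is $e^{-B/c}$.

The letter $\Gamma$ denotes a standard Gumbel variable, so $\Pr[\Gamma\le x]=\exp(-e^{-x})$, $\E\Gamma=\gamma$ and $\E e^{-\Gamma}=1$. Any real random variable $M$ has the law of $Q(\Gamma)$, where the quantile map $Q$ is defined by
\begin{equation}
Q(x)\le t\iff\Pr[M\le t]\ge\exp(-e^{-x}).\label{eq:quantile}
\end{equation}

\subsection*{Related Work}

Overspecified EM on data from a single Gaussian was analyzed by Dwivedi et al.\ \cite{dwivedi}, by Xu, Fazel and Du \cite{xu}, and in \cite{alp}. For general mixtures, EM has bad local maxima \cite{jin}. Zhou et al.\ \cite{zhou} proved global convergence of overspecified gradient EM for well-separated means. Zhang et al.\ \cite{zhang} showed that a randomly initialized variant needs separation nearly $\sqrt d$ in the worst case. Balanov and Bendory \cite{balanov} removed the separation condition for EM with free weights in dimension one.

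Guarantees for Lloyd's algorithm on mixtures rely on separation \cite{kumar,lu}. The bias of hard assignment was studied by Bryant and Williamson \cite{bryant}, Kearns, Mansour and Ng \cite{kearns}, Mixon, Villar and Ward \cite{mvw}, and recently Serov, Balanov and Bendory \cite{serov}. The familiar link between the two methods obtains $k$-means from EM by sending the variance to zero \cite{kulis}. We obtain EM, at the true variance, from $k$-means. Swap local search and greedy insertion for $k$-means go back to \cite{kanungo,likas}. Our treatment of insertion is in the spirit of greedy mixture estimation \cite{libarron}.

The closest ideas come from information theory. Clustering or transport with an explicit entropy penalty is known to be equivalent to maximum likelihood deconvolution \cite{rose,rigollet,yang}. Donoho \cite{donoho} and Weissman and Ordentlich \cite{weissman} showed that good lossy codes for a long noisy sequence behave like posterior samples. There the distortion is tuned to the noise level, and the conclusion concerns averages over many signal coordinates. In our setting there is no penalty and no tuning. The signal changes the cost only by $O(1)$, so the cost must be determined up to $o(1)$.

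The Gumbel-max identity is classical \cite{yellott}. Our bound for arbitrary codebooks rests on \v Sid\'ak's inequality \cite{sidak}, which Hoehner and Kur \cite{hoehner} used in a similar way for partial coverings of the sphere. The one-sided form that we need follows from the centered correlation inequalities of Nakamura and Tsuji \cite{nt} and the tilting argument of Mulgund \cite{mulgund}. Those arguments are theirs, and we reproduce them in Section~\ref{sec:gumbel} for completeness.

\section{Initialization with Regular Simplices}\label{sec:lloyd}

The mechanism is easiest to see on a family of codebooks that Lloyd's algorithm preserves exactly. Fix the law of $S$ in (A) and positive weights $\pi_1,\dots,\pi_K$ summing to one. The population EM operator with these weights acts on $a=(a_1,\dots,a_K)\in(\R^m)^K$ by
\[
\mathcal M(a)_g:=\frac{\E[w_g(S;a)S]}{\E[w_g(S;a)]},\qquad w_g(s;a):=\frac{\pi_ge^{-\|s-a_g\|^2/2}}{\sum_{l}\pi_le^{-\|s-a_l\|^2/2}}.
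\]
Let $N\ge k$. Split the first $k$ noise coordinates into blocks $I_1,\dots,I_K$ of sizes $k_g$, with $k_g/k\to\pi_g$. For $i\in I_g$, let $v_i$ be the $i$th basis vector of $\R^N$ minus the average of the basis vectors in its block. For $\rho\in(0,\infty)^K$, define
\[
\mu(a,\rho):=\{(a_g,\rho_gv_i):\ g\in[K],\ i\in I_g\}.
\]
Each mean $a_g$ is thus replaced by a regular simplex centered at it, and the $K$ simplices are mutually orthogonal. For $K=1$ this is the configuration of \cite{alp}. A population Lloyd step moves each centroid to the conditional mean of $X$ on its Voronoi cell. Put $\|a\|_\pi^2:=\sum_g\pi_g\|a_g\|^2$.

\begin{proposition}\label{prop:lloyd}
Start the population Lloyd algorithm at $\mu(a^0,(u,\dots,u))$. Its $t$th iterate has the form $\mu(a^t,\rho^t)$, and for each fixed $t$,
\[
a^t\to\mathcal M^t(a^0)\qquad\text{as }k\to\infty .
\]
Suppose also that $S\sim\sum_g\pi_g\mathcal N_m(\theta_g,I)$ with distinct $\theta_g$. Then there are $r>0$ and $\kappa\in(0,1)$ such that $\|a^0-\theta\|_\pi\le r$ implies
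\[
\|a^t-\theta\|_\pi\le\kappa^t\|a^0-\theta\|_\pi+o(1),
\]
where $o(1)$ tends to zero as $k\to\infty$, uniformly in $t$.
\end{proposition}

The proof is in Appendix~\ref{app:lloyd}. Theorem~\ref{thm:npmle} requires much more, because an optimal codebook has no prescribed structure. We must rule out that some other arrangement of the noise coordinates gains a constant in the cost while distorting the signal coordinates.

\section{Population-Level Analysis}\label{sec:pop}

Assume (A). The \emph{score} of the centroid $\mu_j=(a_j,b_j)$ is
\[
\xi_j:=\tfrac12\big(\|W\|^2-\|X-\mu_j\|^2\big)=-\tfrac12\|S-a_j\|^2+\langle b_j,W\rangle-\tfrac12\|b_j\|^2 .
\]
With $M:=\max_j\xi_j$, minimizing $D$ amounts to maximizing $V(\mu):=\E M=N/2-D(\mu)$. Given $S$, the first term of each score is a fixed nonpositive offset. The key lemma bounds the best score by the log-sum-exp of the offsets plus a Gumbel variable, whatever the $b_j$ are.

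\begin{lemma}[Gumbel Bound]\label{lem:gumbel}
Let $h_1,\dots,h_k\le0$ and $b_1,\dots,b_k\in\R^N$. Put $H:=-\log(\frac1k\sum_je^{h_j})$ and $M:=\max_j\{h_j+\langle b_j,W\rangle-\frac12\|b_j\|^2\}$. Then, for $t\ge T/2$,
\begin{equation}
\Pr[M\le t]\ge\exp\Big(-\exp\Big(T-H-t+c\,\frac{1+(T-t)_+}{L}\Big)\Big).\label{eq:cdf}
\end{equation}
Moreover,
\begin{equation}
\E M\le T+\gamma-H+\min\Big\{1+\frac H2,\ c\,\frac{1+H^2}L\Big\}.\label{eq:mean}
\end{equation}
\end{lemma}

We prove this lemma in Section~\ref{sec:gumbel}. The next two lemmas are proved in Appendix~\ref{app:basic}. The first collects standard properties of the likelihood (cf.\ \cite{lindsay}).

\begin{lemma}\label{lem:lik}
We have $\cH^*\le c$, and the infimum is attained at some $G_*$. Write $H_*:=H_{G_*}$. For every $G$,
\[
\E e^{H_*(S)-H_G(S)}\le1\qquad\text{and}\qquad 0\le H_G(s)\le2\|s\|^2+2\cH(G)+c .
\]
In particular, $\Pr[H_*(S)>x]\le ce^{-x/c}$.
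\end{lemma}

The second shows that random centroids match the Gumbel bound.

\begin{lemma}[Random Centroid]\label{lem:random}
Let $a\sim G_*$ and let $U$ be uniform on the unit sphere of $\R^N$, independently of each other and of $X$. Let $\xi^\circ$ be the score of $(a,uU)$. Condition on $X=(s,w)$, and put $H:=H_*(s)$ and $\lambda:=\|w\|/\sqrt N$. For every real $y$, both $\Pr[\xi^\circ>T-H+y]$ and $\E\big(\xi^\circ-(T-H+y)\big)_+$ are at least
\[
\frac{e^{-y}}k\Big(1-c\,\frac{1+y^2+H^2}{L}-cL|\lambda-1|\Big).
\]
\end{lemma}

Define the \emph{deficit} of a codebook of size $k$ by
\[
\Delta(\mu):=T+\gamma-\cH^*-V(\mu).
\]
In this notation, \eqref{eq:cost} says that $|\Delta(\mu)-\delta(\mu)|\le c/L$.

\begin{proof}[of Theorem~\ref{thm:npmle}]
\emph{Step 1. Some codebook has $\Delta\le c/L$.}
Take $k-1$ independent random centroids as in Lemma~\ref{lem:random}, and one centroid at the origin. Then $M\ge-\frac12\|S\|^2$. With $S$, $W/\|W\|$ and the codebook fixed, $M$ is a convex function of the independent variable $\|W\|$. By Jensen's inequality, it suffices to bound $\E M$ from below with $\|W\|$ replaced by its mean. Then $\lambda=1+O(1/N)$.

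Condition on $S$, and suppose that $H:=H_*(S)\le B$. For $|y|\le B+1$, Lemma~\ref{lem:random} and independence give
\[
\Pr[M\le T-H+y]\le\exp\Big(-\exp\Big(-y-c\,\frac{1+y^2+H^2}L\Big)\Big).
\]
Write $M=Q(\Gamma)$ as in \eqref{eq:quantile}, with $\Gamma$ independent of $S$. For $|x|\le B$, apply the last bound with $y=x-c_1(1+x^2+H^2)/L$. If $c_1$ is large enough, its right side is less than $\exp(-e^{-x})$, so $Q(x)>T-H+y$. Hence
\[
M\ge T-H_*(S)+\Gamma-c_1\frac{1+\Gamma^2+H_*(S)^2}{L}
\]
on the event $\{H_*(S)\le B,\ |\Gamma|\le B\}$. Its complement has negligible probability, and there we use $M\ge-\frac12\|S\|^2$. By the Cauchy--Schwarz inequality, $\E M\ge T+\gamma-\cH^*-c/L$. Some realization of the codebook does at least this well.

\emph{Step 2. The deficit controls the likelihood.}
Let $\Delta(\mu)\le2$ and $G:=G_\mu$. Apply \eqref{eq:mean} given $S$, with $h_j=-\frac12\|S-a_j\|^2$, so that $H=H_G(S)$. The first term of the minimum gives $V(\mu)\le T+\gamma+1-\cH(G)/2$, and so $\cH(G)\le c$. Lemma~\ref{lem:lik} then gives $\E H_G(S)^2\le c$. Now the second term of the minimum yields
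\begin{equation}
0\le\cH(G)-\cH^*\le\Delta(\mu)+c/L.\label{eq:deficit}
\end{equation}
Thus every codebook has $\Delta\ge-c/L$. Together with Step 1, this proves \eqref{eq:cost}. If $\delta(\mu)\le1$, then $\Delta(\mu)\le\delta(\mu)+c/L\le2$, and \eqref{eq:deficit} gives \eqref{eq:lik}.

\emph{Step 3. The labels.}
Let $p_j(S)$ and $w_j(S)$ be the two quantities compared in \eqref{eq:soft}, and let $\sigma_j:=\operatorname{sign}(p_j-w_j)$. For $t\in[0,2]$, apply \eqref{eq:mean} to the offsets $h_j+t(\sigma_j-1)\le0$. The new value $H'$ of $H$ satisfies $H'\le H_G(S)+4$. By Hoeffding's lemma,
\[
H'=H_G(S)+t-\log\sum_jw_je^{t\sigma_j}\ge H_G(S)+t-t\sum_jw_j\sigma_j-\frac{t^2}2 .
\]
The new maximum is at least $\xi_J+t(\sigma_J-1)$. Taking expectations,
\[
V(\mu)+t\E\sum_jp_j\sigma_j\le T+\gamma-\cH(G)+t\E\sum_jw_j\sigma_j+\frac{t^2}2+\frac cL .
\]
Therefore $t\E\sum_j|p_j-w_j|\le\delta(\mu)+c/L+t^2/2$. The choice $t^2=2(\delta(\mu)+c/L)$ gives \eqref{eq:soft}. \qed
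\end{proof}

\begin{proof}[of Theorem~\ref{thm:mixture}]
The values of $\Theta$ and the range of $P$ lie in a common subspace of dimension $m\le2q$. Let $S$ and $W$ be the components of $X$ in this subspace and in its orthogonal complement. Then (A) holds, with $\alpha$ depending only on $q$ and $R$. The law of $S$ is itself a Gaussian location mixture, so
\[
\cH(G)-\cH^*=\kl[\mathrm{law}(S)\,\|\,G*\mathcal N_m(0,I)]
\]
for every $G$. Apply \eqref{eq:lik}, and then the data processing inequality for the map $P$. \qed
\end{proof}

For Theorem~\ref{thm:local}, we compare the value of a new centroid with that of the least useful old one. Put
\[
\gain(\mu):=\sup_xV(\mu\cup\{x\})-V(\mu),\qquad\loss(\mu):=\min_j\big[V(\mu)-V(\mu\setminus\mu_j)\big].
\]
The next lemma, proved in Appendix~\ref{app:swap}, shows that the level $1/k$ separates the two unless the deficit is small.

\begin{lemma}[Insertion and Removal]\label{lem:swap}
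Let $\mu$ have size $k$, with $V(\mu)\ge-2-\frac12\E\|S\|^2$.
\begin{enumerate}
\item[(a)] $k\gain(\mu)\ge1+\frac18\min\{\Delta(\mu)_+,1\}^2-L^{-2/3}$.
\item[(b)] $k\loss(\mu)\le cL$. If $k\gain(\mu)\le L^2$, then $k\loss(\mu)\le1+c\sqrt{B/L}$.
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:local}]
A codebook containing the origin has $V\ge-\frac12\E\|S\|^2$. So Lemma~\ref{lem:swap} applies to swap-stable codebooks. Since $\sum i^{-2}<2$, it also applies to each $\mu^{(i)}$ in \eqref{eq:greedy} with $i$ large.

\emph{Swaps.} Adding a point to $\mu\setminus\mu_j$ raises $V$ at least as much as adding it to $\mu$. Stability therefore gives $k\gain(\mu)\le k\loss(\mu)+\eta$. By the first claim of (b), this is at most $L^2$. By the second claim, it is then at most $1+\eta+c\sqrt{B/L}$. Now (a) gives
\[
\min\{\Delta(\mu)_+,1\}^2\le8\eta+c\sqrt{B/L}<1 .
\]
Hence $\delta(\mu)\le3\sqrt\eta+c(B/L)^{1/4}\le3\sqrt\eta+L^{-1/5}$.

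\emph{Greedy insertion.} Write $\Delta_i:=\Delta(\mu^{(i)})$ and $\zeta_i:=\frac14(\log i)^{-1/5}$. Because the Mills ratio decreases, $(u_{i+1}^2-u_i^2)/2\le\log(1+1/i)\le1/i$. By (a) and \eqref{eq:greedy}, for $i\ge i_0(\alpha)$,
\[
\Delta_{i+1}\le\Delta_i-\frac1i\Big(\frac18\min\{(\Delta_i)_+,1\}^2-2(\log i)^{-2/3}\Big).
\]
Also $2(\zeta_i-\zeta_{i+1})\le(\log i)^{-6/5}/i$. After enlarging $i_0$, we obtain
\begin{align*}
\Delta_i\ge\zeta_i&\implies\Delta_{i+1}-2\zeta_{i+1}\le\Delta_i-2\zeta_i-\zeta_i^2/(16i),\\
\Delta_i<\zeta_i&\implies\Delta_{i+1}\le\zeta_i+1/i\le2\zeta_{i+1}.
\end{align*}
So the inequality $\Delta_i\le2\zeta_i$ persists once it holds. Since $\Delta_{i_0}\le c$ and $\sum\zeta_i^2/i=\infty$, it holds from an index that depends only on $\alpha$. Finally, $\delta(\mu)\le2\zeta_k+c/L\le L^{-1/5}$. \qed
\end{proof}

\section{Finite-Sample Analysis}\label{sec:sample}

We pass to samples through a uniform perturbation bound, proved in Appendix~\ref{app:perturb}.

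\begin{lemma}\label{lem:perturb}
Assume (A) and put $d=m+N$. There is a closed ball $\mathcal B\subset\R^d$, with nearest-point projection $\Pi$, such that the following holds with probability at least $1-\beta$. The sample lies in $\mathcal B$, and for all codebooks $\mu\subset\mathcal B$ and $\mu'\subset\R^d$ of size at most $k$,
\[
D(\mu)\le D_n(\mu)+e_n/2,\qquad D_n(\Pi\mu')\le D(\mu')+e_n/2 .
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:sample}]
Work on the event of Lemma~\ref{lem:perturb}. For $\mu\subset\mathcal B$,
\begin{equation}
D_n(\mu)\le D_n(\Pi\mu')\implies D(\mu)\le D(\mu')+e_n.\label{eq:transfer}
\end{equation}
A minimizer of $D_n$ therefore has $\delta(\mu)\le e_n$, and Theorem~\ref{thm:mixture} gives (a).

If $\mu'$ comes from a codebook in $\mathcal B$ by one swap or one insertion, then so does $\Pi\mu'$. Let $e_n\le k^{-2}$. By \eqref{eq:transfer}, a codebook that is $0$-swap-stable for $D_n$ is $(1/k)$-swap-stable for $D$. Likewise, a greedy chain for $D_n$ without slack satisfies \eqref{eq:greedy}. Theorems~\ref{thm:local} and~\ref{thm:mixture} now give (b). \qed
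\end{proof}

\section{Proof of the Gumbel Bound}\label{sec:gumbel}

A union bound would give \eqref{eq:mean} with $1$ in place of $\gamma$. That loss is of the same order as the whole effect of the signal. We need the following one-sided version of \v Sid\'ak's inequality. The first two steps of its proof follow \cite{mulgund}, where Step 1 is credited to work of Milman, Nakamura and Tsuji (see also \cite{nt}).

\begin{lemma}\label{lem:sidak}
There are absolute constants $c,x_0$ such that, for all unit vectors $v_j\in\R^N$ and all $x_j\ge x_0$,
\[
\Pr\big[\langle v_j,W\rangle\le x_j\text{ for all }j\in[k]\big]\ge\exp\Big(-\sum_j(1+c/x_j^2)\,\bar\Phi(x_j)\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1. A product inequality.}
Let $f_j:\R\to[0,\infty)$ be log-concave, and suppose that each $f_j\phi$ is a probability density with mean zero. We claim that $\mathcal Z(f):=\E\prod_jf_j(\langle v_j,W\rangle)\ge1$.

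Let $W'$ be an independent copy of $W$. The vectors $(W\pm W')/\sqrt2$ are independent and standard, so
\[
\mathcal Z(f)^2=\E\prod_jf_j\Big(\frac{\langle v_j,W+W'\rangle}{\sqrt2}\Big)f_j\Big(\frac{\langle v_j,W-W'\rangle}{\sqrt2}\Big).
\]
Given $W$, the $j$th pair of factors is an even log-concave function of $\langle v_j,W'\rangle$. It is therefore a mixture of indicators of symmetric intervals. \v Sid\'ak's inequality \cite{sidak} states that $\Pr[|Y_j|\le t_j\ \forall j]\ge\prod_j\Pr[|Y_j|\le t_j]$ for every centered Gaussian vector $Y$. Thus $\mathcal Z(f)^2\ge\mathcal Z(f^{(1)})$, where
\[
f^{(1)}_j(x):=\int f_j\Big(\frac{x+y}{\sqrt2}\Big)f_j\Big(\frac{x-y}{\sqrt2}\Big)\phi(y)\,dy .
\]
This function is log-concave by Pr\'ekopa's theorem. Also, $f_j^{(1)}\phi$ is the density of $(Y+Y')/\sqrt2$, where $Y,Y'$ are independent with density $f_j\phi$. Its mean and variance are unchanged. Iterating gives $\mathcal Z(f)^{2^l}\ge\mathcal Z(f^{(l)})$ for all $l$. A centered log-concave density with variance $s^2$ is at least $c'/s$ on $[-c's,c's]$, for an absolute $c'>0$ \cite{lv}. Hence $\inf_l\mathcal Z(f^{(l)})>0$, and the claim follows.

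\emph{Step 2. Tilting.}
Let $r(z):=\phi(z)/\Phi(z)$. The derivative of $z+r(z)$ is the variance of a standard normal variable conditioned to lie below $z$. With the Mills ratio bounds, this shows that $z+r(z)$ is an increasing bijection from $\R$ to $(0,\infty)$. Define $F$ on $(0,\infty)$ by
\[
F(z+r(z)):=\log\Phi(z)+\tfrac12r(z)^2=-\log\big(\sqrt{2\pi}\,r(z)\big)+\tfrac12\big(r(z)^2-z^2\big).
\]
Differentiation gives $F'(z+r(z))=r(z)>0$. The first expression shows that $F(\infty)=0$. The second shows that $F(0+)=-\infty$, because $|z|\le r(z)\le|z|+1/|z|$ for $z<0$. By completing the square, the function $x\mapsto e^{F'(y)x}\mathbf 1\{x\le y\}\phi(x)$ has integral $e^{F(y)}$ and first moment zero.

Consider $\Psi(v):=\sum_jF(x_j+\langle v_j,v\rangle)-\frac12\|v\|^2$ on the open set where all the arguments of $F$ are positive. It tends to $-\infty$ at the boundary and at infinity, so it has a maximizer $v$. Put $y_j:=x_j+\langle v_j,v\rangle$. The first-order condition is $v=\sum_jF'(y_j)v_j$. Apply Step 1 to $f_j(x)=e^{F'(y_j)x-F(y_j)}\mathbf 1\{x\le y_j\}$. This gives
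\begin{align*}
\exp\Big(\sum_jF(y_j)\Big)&\le\E\big[e^{\langle v,W\rangle}\mathbf 1\{\langle v_j,W\rangle\le y_j\ \forall j\}\big]\\
&=e^{\|v\|^2/2}\Pr[\langle v_j,W\rangle\le x_j\ \forall j].
\end{align*}
The logarithm of the last probability is thus at least $\Psi(v)\ge\Psi(0)=\sum_jF(x_j)$.

\emph{Step 3. Large thresholds.}
For $x=z+r(z)$ we have $-F(x)\le-\log\Phi(z)\le\bar\Phi(z)/\Phi(z)$. For $z\ge1$ we also have $\bar\Phi(z)-\bar\Phi(x)\le r(z)\phi(z)\le cz\phi(z)\bar\Phi(z)$. Hence $-F(x)\le(1+c/x^2)\bar\Phi(x)$ for large $x$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:gumbel}]
Write $b_j=\rho_jv_j$ with $\rho_j\ge0$ and $\|v_j\|=1$. Put $x_j:=\sqrt{2(t-h_j)}\ge\sqrt T$. If $\langle v_j,W\rangle\le x_j$, the $j$th term of the maximum is at most $h_j+\rho_jx_j-\rho_j^2/2\le h_j+x_j^2/2=t$. By the Mills ratio bounds,
\[
\bar\Phi(x_j)\le\frac{e^{h_j-t}}{\sqrt{4\pi t}},\qquad\frac1k=\bar\Phi(u)\ge\frac{e^{-T}}{(1+u^{-2})\sqrt{4\pi T}} .
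\]
So $\sum_j\bar\Phi(x_j)\le(1+u^{-2})\sqrt{T/t}\;e^{T-H-t}$. For $t\ge T/2$ we have $\frac12\log(T/t)\le(T-t)_+/T$. Lemma~\ref{lem:sidak} now gives \eqref{eq:cdf}.

For real $x$, take $t=\max\{T/2,\ T-H+x+c(1+H+|x|)/L\}$, with $c$ as in \eqref{eq:cdf}. Then $(T-t)_+\le H+|x|$, so $\Pr[M\le t]\ge\exp(-e^{-x})$. By \eqref{eq:quantile},
\[
Q(\Gamma)\le T-H+\Gamma+c\,\frac{1+H+|\Gamma|}L+\Big(H-\frac T2-\Gamma\Big)_+ .
\]
If $H\le T/4$, the last term has negligible mean, and \eqref{eq:mean} follows. If $H>T/4$, Jensen's inequality gives
\[
\E M\le\log\sum_je^{h_j}=L-H\le T-H+c\log L .
\]
In this case $c\log L$ is smaller than both terms of the minimum in \eqref{eq:mean}. \qed
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:lloyd}}\label{app:lloyd}

Let $\bar W_g$ be the average of $W_i$ over $i\in I_g$, and put $Y_g:=\max_{i\in I_g}W_i-\bar W_g$. We say that block $g$ \emph{wins} if it contains the centroid nearest to $X$.

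\paragraph{Step 1. Invariance.}
For $i\in I_g$, the score of the $i$th centroid of $\mu(a,\rho)$ is
\[
-\tfrac12\|S-a_g\|^2+\rho_g(W_i-\bar W_g)-\tfrac12\rho_g^2(1-1/k_g).
\]
When all $k_g\ge2$, ties have probability zero and every cell has positive probability. The block averages and the unused noise coordinates are independent of the scores, so they have mean zero on each cell. The $i$th cell is invariant under permutations within blocks that fix $i$. The mean of $W$ on this cell is therefore a multiple of $v_i$. By symmetry among the cells of one block, the Lloyd step produces $\mu(a',\rho')$, where
\begin{equation}
a_g'=\E[S\mid g\text{ wins}],\qquad(1-1/k_g)\,\rho_g'=\E[Y_g\mid g\text{ wins}]>0.\label{eq:lloyd}
\end{equation}

\paragraph{Step 2. One iteration.}
We have $k_g\bar\Phi(u+x/u)\to\pi_ge^{-x}$ and $u\E|\bar W_g|\to0$. So the independent variables $u(Y_g-u)$ converge in law to $\log\pi_g+\Gamma_g$, with independent standard Gumbel variables $\Gamma_g$. Their first absolute moments also converge \cite{pickands}, so $\E|Y_g-u|=O(1/u)$.

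Suppose that $a\to a^\infty$ as $k\to\infty$, and that $|\rho_g-u|\le u^{-1/2}$ for all $g$. The best score in block $g$, minus $T$, equals
\[
-\tfrac12\|S-a_g\|^2+\rho_g(Y_g-u)-\tfrac12(\rho_g-u)^2+\rho_g^2/(2k_g).
\]
Given $S$, these converge jointly in law to $-\frac12\|S-a_g^\infty\|^2+\log\pi_g+\Gamma_g$. The Gumbel-max identity states that $z_g+\Gamma_g$ is the largest of the $z_l+\Gamma_l$ with probability $e^{z_g}/\sum_le^{z_l}$. Hence $\Pr[g\text{ wins}\mid S]\to w_g(S;a^\infty)$. By dominated convergence, $\Pr[g\text{ wins}]$ has a positive limit and $a'\to\mathcal M(a^\infty)$. By \eqref{eq:lloyd}, $\rho_g'=u+O(1/u)$.

The map $\mathcal M$ is continuous, so passing to subsequences makes this uniform. For $a$ in a compact set and $\max_g|\rho_g-u|\le u^{-1/2}$, and for large $k$,
\begin{equation}
\|a'-\mathcal M(a)\|_\pi\le\epsilon_k,\qquad\max_g|\rho'_g-u|\le u^{-1/2},\label{eq:onestep}
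\end{equation}
where $\epsilon_k\to0$. Induction on $t$ proves the first claim.

\paragraph{Step 3. Exponential convergence.}
The difference $\mathcal M(a)_g-a_g$ is the gradient in $a_g$ of the population log-likelihood, divided by $\E w_g(S;a)$. So $\mathcal M(\theta)=\theta$, and the Jacobian there is $I-A^{-1}\mathcal I$. Here $A$ is the matrix of the form $\|\cdot\|_\pi^2$, and $\mathcal I$ is the Fisher information:
\[
z^\top\mathcal Iz=\E\Big(\sum_gw_g(S;\theta)\langle z_g,S-\theta_g\rangle\Big)^2\le\|z\|_\pi^2 ,
\]
where the bound is Jensen's inequality. Exponentials with distinct exponents are linearly independent over the polynomials, so this form vanishes only at $z=0$. The Jacobian thus has norm less than one with respect to $\|\cdot\|_\pi$. The smooth map $\mathcal M$ is then a $\kappa$-contraction on some ball $\|a-\theta\|_\pi\le r$. Once $\epsilon_k\le(1-\kappa)r$, \eqref{eq:onestep} keeps the iterates in this ball and gives
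\[
\|a^t-\theta\|_\pi\le\kappa^t\|a^0-\theta\|_\pi+\epsilon_k/(1-\kappa).
\]
This proves the second claim. \qed

\section{The Likelihood and the Random Centroid}\label{app:basic}

\begin{proof}[of Lemma~\ref{lem:lik}]
The point mass at the origin gives $\cH^*\le\frac12\E\|S\|^2\le c$. A minimizing sequence has a subsequence that converges vaguely to a measure $G_*$ of mass at most one. Along it, $H_G\to H_{G_*}$ pointwise, and Fatou's lemma gives $\cH(G_*)\le\cH^*$. So $G_*\ne0$. Its mass is one, since otherwise normalizing it would lower $\cH$ below $\cH^*$.

Put $Y:=e^{H_*(S)-H_G(S)}$. Comparing $G_*$ with $(1-t)G_*+tG$ gives $\E\,t^{-1}\log(1+t(Y-1))\le0$. For $t\le1/2$ the integrand is bounded below, and it tends to $Y-1$ as $t\to0$. Fatou's lemma gives $\E Y\le1$.

Finally, $\frac12\|s-a\|^2\le\|s-s'\|^2+\|s'-a\|^2$. By Jensen's inequality, $H_G(s)\le\|s-s'\|^2+2H_G(s')$. Averaging over $s'$ with the law of $S$ gives the pointwise bound. The tail bound follows from (A). \qed
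\end{proof}

\begin{proof}[of Lemma~\ref{lem:random}]
We may assume that $|\lambda-1|\le1/L$, since otherwise the bound is negative for $c\ge1$. The variable $Y:=\sqrt N\langle U,w\rangle/\|w\|$ has density
\[
\frac{1+O(1/N)}{\sqrt{2\pi}}\Big(1-\frac{x^2}N\Big)^{(N-3)/2}\ge\phi(x)\,e^{-c(1+x^4)/N}\qquad\text{for }x^2\le N/2 .
\]
Fix $a$ and put $h:=-\frac12\|s-a\|^2$, so that $\xi^\circ=h+u\lambda Y-T$. Then $\xi^\circ=T-H+z$ exactly when $Y=x:=(u+r/u)/\lambda$, where $r:=z-h-H$. If $|r|\le u$, then $(1+x^4)/N\le c/L^2$ and
\[
\frac{x^2}2\le T+r+\frac{r^2}{2u^2}+cL|\lambda-1| .
\]
The change of variables contributes the factor $1/(u\lambda)$, and $\phi(u)/u\ge1/k$. So, given $a$, the density of $\xi^\circ-T+H$ at $z$ is at least
\[
\frac{e^{-r}}k\Big(1-c\,\frac{1+r^2}L-cL|\lambda-1|\Big).
\]
This also holds for $|r|>u$, where the expression is negative.

Now average over $a$. We have $e^{-r}G_*(da)=e^{-z}\nu(da)$, where $\nu(da):=e^{h+H}G_*(da)$ is a probability measure. It satisfies $\nu\{h+H<-t\}\le e^{-t}$, and $h+H\le H$ always. So $\int(h+H)^2d\nu\le H^2+2$. The density of $\xi^\circ-T+H$ at $z$ is therefore at least
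\[
\frac{e^{-z}}k\Big(1-c\,\frac{1+z^2+H^2}L-cL|\lambda-1|\Big).
\]
Integrating against $\mathbf 1\{z>y\}$ and against $(z-y)_+$ gives the two bounds. \qed
\end{proof}

\section{Insertion and Removal}\label{app:swap}

We prove Lemma~\ref{lem:swap}. Write $b_j=\rho_jv_j$ with $\rho_j\ge0$ and $\|v_j\|=1$, and put $x_j:=\langle v_j,W\rangle$. The Gaussian tail bound gives $\E\max_jx_j^4\le cL^2$. We have
\[
\xi_j\le\tfrac12x_j^2\qquad\text{and}\qquad\xi_j\le\tfrac12\|S\|^2-\tfrac14\|\mu_j\|^2+x_j^2 .
\]
The second inequality and the lower bound on $V(\mu)$ show that some centroid has squared norm at most $cL$. Call it $\mu_1$. Since $\xi_1\le M\le\frac12\max_jx_j^2$,
\begin{equation}
\E\xi_1^2+\E M^2\le cL^2.\label{eq:L2}
\end{equation}

\subsection{Insertion}

Put $Y:=M-T+H_*(S)$, so that $\E Y=\gamma-\Delta(\mu)$. A tilde denotes clipping to $[-B,B]$. Let $\epsilon:=B^4/L$ and
\[
\mathcal E:=\Big\{H_*(S)\le B^2,\ \big|\|W\|/\sqrt N-1\big|\le B/L^2\Big\},\qquad p:=\Pr[\mathcal E^c].
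\]
By Lemma~\ref{lem:lik}, Gaussian concentration and $N\ge L^4$, we have $p\le ce^{-B^2/c}$. Thus $e^Bp$ is negligible.

\paragraph{Step 1. The gain controls an exponential moment.}
The best insertion is at least as good as a random one, so $\gain(\mu)\ge\E(\xi^\circ-M)_+$. On $\mathcal E$, Lemma~\ref{lem:random} gives
\[
k\E[(\xi^\circ-M)_+\mid X]\ge(1-c\epsilon)e^{-\tilde Y}-e^{-B}.
\]
Indeed, take $y=\tilde Y$ when $Y\le B$. When $Y>B$, the right side is negative. Therefore
\begin{equation}
k\gain(\mu)\ge(1-c\epsilon)\E e^{-\tilde Y}-\negl.\label{eq:gain}
\end{equation}
By Markov's inequality and Lemma~\ref{lem:lik}, it follows that
\begin{equation}
k\gain(\mu)\le L^2\implies\Pr[Y\le-B]+\Pr[M<T-2B]\le\negl.\label{eq:lowtail}
\end{equation}

\paragraph{Step 2. Comparison with a Gumbel variable.}
Let $|y|\le B$ and $G:=G_\mu$. When $H_*(S)\le B^2$, apply \eqref{eq:cdf} with $t=T-H_*(S)+y$. This gives
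\[
\Pr[Y\le y\mid S]\ge\exp\big(-e^{H_*(S)-H_G(S)}e^{-y+c_1\epsilon}\big).
\]
Put $\Gamma_1:=\Gamma+c_1\epsilon$. Jensen's inequality and $\E e^{H_*(S)-H_G(S)}\le1$ show that
\[
\psi(y):=\Pr[Y\le y]-\Pr[\Gamma_1\le y]+p\ge0 .
\]
Also $\psi(y)\le\Pr[\Gamma_1>y]+p\le2e^{-y}$. All integrals below are over $[-B,B]$. Splitting at $y=\log A$ gives $\int\psi\le A\int e^{-y}\psi+2/A$ for every $A>0$. Optimizing over $A$,
\begin{equation}
\int e^{-y}\psi(y)\,dy\ge\frac18\Big(\int\psi(y)\,dy\Big)^2.\label{eq:square}
\end{equation}

\paragraph{Step 3. Conclusion.}
We may assume that $k\gain(\mu)\le2$, since otherwise (a) is trivial. By \eqref{eq:L2}, \eqref{eq:lowtail} and the Cauchy--Schwarz inequality, $\E\tilde Y\le\E Y+\negl$. Hence
\[
\int\psi(y)\,dy\ge\E\tilde\Gamma_1-\E\tilde Y\ge\Delta(\mu)-\negl .
\]
On the other hand,
\[
\int e^{-y}\psi(y)\,dy\le\E e^{-\tilde Y}-\E e^{-\tilde\Gamma_1}+e^Bp\le\E e^{-\tilde Y}-1+c\epsilon .
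\]
With \eqref{eq:square}, these give $\E e^{-\tilde Y}\ge1+\frac18\min\{\Delta(\mu)_+,1\}^2-c\epsilon$. Since $\epsilon=o(L^{-2/3})$, part (a) follows from \eqref{eq:gain}.

\subsection{Removal}

Let $\Lambda:=\sum_{j\ge2}(\xi_j-\max_{i\ne j}\xi_i)_+$. The mean of the $j$th term is $V(\mu)-V(\mu\setminus\mu_j)$, so $(k-1)\loss(\mu)\le\E\Lambda$. At most one term is nonzero, and $\Lambda\le M-\xi_1$. By \eqref{eq:L2}, $\E\Lambda^2\le cL^2$. This proves the first claim of (b).

Now let $k\gain(\mu)\le L^2$, and put $\omega:=\sqrt{B/L}$. We show that the winning margin $\Lambda$ has, approximately, at most a standard exponential tail. The event
\[
\mathcal A:=\Big\{M\ge T-2B,\ \max_jx_j\le\sqrt{2T+2B}\Big\}
\]
has negligible complement, by \eqref{eq:lowtail} and the bound $k\bar\Phi(\sqrt{2T+2B})\le e^{-B}$.

Condition on $S$ and fix $t\in(0,B]$. Let $E_j$ be the set of values of $W$ for which $\mathcal A$ holds and $\xi_j-\xi_i>t$ for all $i\ne j$. On $E_j$,
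\[
x_j^2-(x_j-\rho_j)^2=2\rho_jx_j-\rho_j^2\ge2\xi_j\ge2T-4B>0 .
\]
So $x_j>0$, $|x_j^2-u^2|\le4B$ and $(x_j-\rho_j)^2\le6B$. In particular, both $x_j$ and $\rho_j$ lie in $[(1-3\omega)u,(1+3\omega)u]$.

Translate $E_j$ by $-\tau v_j$, where $\tau:=t/((1+4\omega)u)$. This increases its Gaussian measure:
\begin{equation}
\Pr[W\in E_j-\tau v_j]=\E\big[\mathbf 1_{E_j}(W)\,e^{\tau x_j-\tau^2/2}\big]\ge e^{(1-c\omega)t}\Pr[W\in E_j].\label{eq:shift}
\end{equation}

The translated sets are almost disjoint. At a point of $E_j-\tau v_j$ we have $\xi_j\ge T-2B-\tau\rho_j\ge T-3B$. Suppose that $\xi_i\ge\xi_j$ at this point for some $i\ne j$. The translation lowered $\xi_j-\xi_i$ by $\tau(\rho_j-\langle b_i,v_j\rangle)$, and this must exceed $t$. So $\langle b_i,v_j\rangle<-\omega u$, which gives $\langle b_i,b_j\rangle\le-\omega L$. For any such pair, $\E[e^{\xi_i+\xi_j}\mid S]\le e^{\langle b_i,b_j\rangle}\le e^{-\omega L}$. By Markov's inequality,
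\[
\Pr[\xi_i+\xi_j\ge2T-6B\mid S]\le e^{-2T+6B-\omega L}.
\]
Outside these exceptional events, $E_j-\tau v_j$ lies in the set where $\xi_j$ is the unique maximum. Therefore
\[
\sum_j\Pr[W\in E_j-\tau v_j]\le1+k^2e^{-2T+6B-\omega L}\le1+\negl,
\]
because $k^2e^{-2T}\le cL$ and $\omega L=\sqrt{BL}$.

Combine this with \eqref{eq:shift} and average over $S$. We get
\[
\Pr[\{\Lambda>t\}\cap\mathcal A]\le(1+\negl)\,e^{-(1-c\omega)t},\qquad0<t\le B .
\]
By the Cauchy--Schwarz inequality,
\[
\E\Lambda\le\int_0^B\Pr[\{\Lambda>t\}\cap\mathcal A]\,dt+cL\Pr[\mathcal A^c\cup\{\Lambda>B\}]^{1/2}\le1+c\omega .
\]
This proves the second claim of (b). \qed

\section{Perturbation Bound}\label{app:perturb}

\begin{proof}[of Lemma~\ref{lem:perturb}]
By (A), $\E\exp(\min\{\alpha,\frac14\}\|X\|^2)\le2^{1+d/2}$. Let $\mathcal B$ be the centered ball of radius $r$, with $r^2=c(d+\log(n/\beta))$ chosen so that $\Pr[X\notin\mathcal B]\le\beta/(2n^2)$. The sample lies in $\mathcal B$ with probability at least $1-\beta/2$. Define
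\[
f_\mu(x):=\min\Big\{2r^2,\ \tfrac12\min_j\|x-\mu_j\|^2\Big\}=\int_0^{2r^2}\mathbf 1\Big\{\min_j\|x-\mu_j\|^2>2t\Big\}\,dt .
\]
Balls in $\R^d$ have VC dimension $d+1$, so unions of at most $k$ balls have VC dimension $v\le ckd\log k$ \cite{behw}. With probability at least $1-\beta/2$, the empirical and true probabilities of all sets in such a class differ by at most $c\sqrt{(v+\log(1/\beta))/n}$. This is the uniform law of large numbers for VC classes \cite[Section~8.3]{vershynin}, combined with the bounded differences inequality. Integrating over $t$,
\[
\sup_\mu\Big|\frac1n\sum_if_\mu(X_i)-\E f_\mu(X)\Big|\le e_n/4 .
\]

For $\mu\subset\mathcal B$, the Cauchy--Schwarz inequality gives
\[
D(\mu)\le\E f_\mu(X)+2\E\big[\|X\|^2\mathbf 1\{X\notin\mathcal B\}\big]\le D_n(\mu)+e_n/4+cd/n ,
\]
and $cd/n\le e_n/4$. For $x\in\mathcal B$, projecting a centroid onto $\mathcal B$ does not increase its distance to $x$, and leaves that distance at most $2r$. Hence
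\[
D_n(\Pi\mu')\le\frac1n\sum_if_{\mu'}(X_i)\le D(\mu')+e_n/4 .
\]
This proves both inequalities. \qed
\end{proof}

\end{document}
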